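# The hybrid steepest descent method with unbounded step sizes for equilibrium and fixed point problems: a sharp fourth-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hybrid steepest descent scheme of Osilike, Ofoedu and Attah for an equilibrium problem, a continuous pseudocontraction, a convex minimization problem and an inverse strongly monotone operator with a common solution. Their theorem keeps the two forward step sizes below $2/L$ and $2\gamma$. We prove that strong convergence persists when these bounds are exceeded infinitely often, even by unbounded factors. Suppose that a long step follows $k$ steps whose parameters are nearly constant and stay in a fixed compact part of the classical range. Then its expansion factor $\Lambda_n$ may be a small multiple of $k^{1/4}$, provided that $\Lambda_n^2\alpha_n$ is bounded, where $\alpha_n$ is the descent parameter. The exponent $1/4$ is optimal. For long steps that are sufficiently rare, the bound on $\Lambda_n^2\alpha_n$ is also necessary.

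**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** hybrid steepest descent method; long steps; equilibrium problem; gradient projection algorithm; pseudocontractive mapping; variational inequality

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto it. The equilibrium points of a bifunction $F:K\times K\to\mathbb R$ form the set
$$EP(F)=\{x\in K: F(x,y)\ge0\ \ \forall y\in K\}.$$
A mapping $T:K\to K$ is *pseudocontractive* if $I-T$ is monotone. Operators $A$ and $B$ are *$\eta$-strongly monotone* and *$\gamma$-inverse strongly monotone*, respectively, if
$$\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2,\qquad \langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2,$$
where $\eta,\gamma>0$. For a differentiable convex function $f$ and any $\lambda>0$, the set $\Theta$ of minimizers of $f$ over $K$ is the fixed point set of $G_\lambda=P_K(I-\lambda\nabla f)$. We seek
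$$q\in\Omega:=EP(F)\cap\operatorname{Fix}T\cap\Theta\cap B^{-1}(0)\quad\text{with}\quad\langle Aq,z-q\rangle\ge0\quad\forall z\in\Omega. \tag{1.1}$$

Yamada [2] solved such inequalities over the fixed point set of a nonexpansive mapping $S$ by the hybrid steepest descent method $x_{n+1}=(I-\alpha_n\mu A)Sx_n$. Tian and Liu [3] treated equilibrium and minimization problems together. Osilike, Ofoedu and Attah [1] considered
$$x_{n+1}=(I-\alpha_n\mu A)(I-\varepsilon B)T_nJ_{r_n}F_{r_n}x_n,\qquad T_n=I-\frac4{2+\lambda_nL}(I-G_{\lambda_n}), \tag{1.2}$$
where $F_r$ and $J_r$ are the resolvents described in Section 2.

**Theorem OOA** [1, Theorem 3.6] *Let the data be as in Remark 3.1 below, and let $0<\mu<2\eta/\operatorname{Lip}(A)^2$. Let $\{\alpha_n\}\subset(0,1)$, $\{\lambda_n\}$ and $\{r_n\}$ be positive sequences of bounded variation with $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lim\lambda_n>0$ and $\lim r_n>0$. If*
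$$\lambda_n<2/L\quad\text{and}\quad0<\varepsilon<2\gamma, \tag{1.3}$$
*then the sequence (1.2) converges strongly to the solution of (1.1).*

The closest general results are those of Cegielski and Zalas [4] and Aoyama and Kohsaka [5]; see also [6, Section 6.2]. They need no bounded variation when the operators form a strongly quasi-nonexpansive sequence with a demiclosedness property. The recent paper [7] allows $r_n\to0$ in a related scheme. In these results the operator applied before the descent step never increases the distance to a common solution. This property is lost beyond the bounds (1.3).

For minimization alone, prescribed steps longer than $2/L$ are known to be admissible. See Grimmer [8], Altschuler and Parrilo [9], and Bok and Altschuler [10]. The idea that short steps can compensate for long ones comes from this line of work. Those proofs use the values of an objective function, and the resolvents in (1.2) need not come from one. Combettes and Madariaga [11] allow random relaxation parameters larger than $2$, under a condition that restores descent in expectation. We know of no earlier theorem for (1.2) with prescribed unbounded forward steps.

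In this paper we let $\varepsilon$ depend on $n$, and we measure the violation of (1.3) by
$$\Lambda_n=\max\{1,\lambda_nL-1\}\cdot\max\{1,\varepsilon_n/\gamma-1\}.$$
Suppose that each long step $n$ follows $k_n$ steps that lie uniformly inside the range (1.3) and along which the parameters vary little. Theorem 3.6 gives strong convergence if
$$\Lambda_n^2\le1+c\sqrt{k_n}\,e^{\eta k_n\alpha_n/16}\qquad\text{and}\qquad\sup_n\Lambda_n^2\alpha_n<\infty,$$
for a small constant $c>0$. Theorem 3.7 and Corollary 3.8 show that the resulting growth exponents are optimal. With no long steps we recover Theorem OOA whenever $\lim\lambda_n<2/L$. The remaining boundary case is treated in Remark 3.10.

## 2 Preliminaries

We impose the usual conditions on the bifunction. For all $x,y,z\in K$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

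**Lemma 2.1** (Blum and Oettli [12]; Combettes and Hirstoaga [13]) *Assume (A1)–(A4). For $r>0$ and $x\in H$, exactly one point $z=F_rx\in K$ satisfies*
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\forall y\in K.$$
*Moreover, $\operatorname{Fix}F_r=EP(F)$, and $F_r$ is firmly nonexpansive:*
$$\|F_rx-F_rx'\|^2+\|(I-F_r)x-(I-F_r)x'\|^2\le\|x-x'\|^2.$$

If $T:K\to K$ is a continuous pseudocontraction, the bifunction $\langle x-Tx,y-x\rangle$ satisfies (A1)–(A4), and its equilibrium set is $\operatorname{Fix}T$. We write $J_r$ for its resolvent. This is Zegeye's mapping [14], denoted by $T_r$ in [1].

The next lemma is a standard form of the resolvent identity.

**Lemma 2.2** *Let $U_r$ be one of the families $F_r$, $J_r$, $G_r$. For $r,r'>0$ and $x$ in its domain,*
$$\|U_rx-U_{r'}x\|\le|1-r/r'|\,\|x-U_{r'}x\|.$$

*Proof* Put $z=U_rx$ and $z'=U_{r'}x$. Adding the inequalities that characterize these points, and using (A2) for the resolvents, gives
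$$\Big\langle z-z',\frac{x-z}r-\frac{x-z'}{r'}\Big\rangle\ge0.$$
Hence $\|z-z'\|^2\le(1-r/r')\langle z-z',x-z'\rangle$. □

**Lemma 2.3** (Demiclosedness principle [15]) *Let $U$ be a nonexpansive self-mapping of a closed convex subset of $H$. If $x_j\rightharpoonup x$ and $x_j-Ux_j\to0$, then $Ux=x$.*

**Lemma 2.4** (see [16]) *Let $a_j\ge0$, $b\ge0$, $t_j\in[0,1]$ and $\sum t_j=\infty$. If $a_{j+1}\le(1-t_j)a_j+t_jb$ for all large $j$, then $\limsup a_j\le b$.*

## 3 Main result

**Remark 3.1** Our assumptions on the *data* are as follows. The bifunction $F$ satisfies (A1)–(A4), and $T:K\to K$ is a continuous pseudocontraction. The function $f$ is convex, and $\nabla f:K\to H$ is $\frac1L$-inverse strongly monotone, with $L>0$. The operator $B:H\to H$ is $\gamma$-inverse strongly monotone, and $A:H\to H$ is Lipschitz and $\eta$-strongly monotone. Finally, $\Omega\ne\emptyset$. Since $\Omega$ is closed and convex, (1.1) has a unique solution $q$. We define $A$ and $B$ on all of $H$ because $T_n$ may leave $K$, and we absorb $\mu$ into $A$.

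Fix one of the two rules $\theta(\lambda)=4/(2+\lambda L)$ and $\theta(\lambda)=1$. The first is used in (1.2), and the second gives the ordinary gradient projection step. For $x\in H$ and a triple $p=(r,\lambda,\varepsilon)$ of positive numbers, put
$$z=F_rx,\quad w=J_rz,\quad h=w-G_\lambda w,\quad u=w-\theta(\lambda)h,\quad S_px=u-\varepsilon Bu. \tag{3.1}$$
Given $x_1\in H$ and $p_n=(r_n,\lambda_n,\varepsilon_n)$, the scheme is
$$x_{n+1}=(I-\alpha_nA)S_{p_n}x_n. \tag{3.2}$$

Fix $\delta\in(0,1]$. Call $p$ *short* if both $\lambda L$ and $\varepsilon/\gamma$ lie in $[\delta,2-\delta]$. Call an index $n$ *short* if $p_n$ is short, and *long* otherwise. Put
$$\Lambda(p)=\max\{1,\lambda L-1\}\max\{1,\varepsilon/\gamma-1\},\qquad\Lambda_n=\Lambda(p_n).$$
The conditions on the parameters involve a constant $c\in(0,1]$:

(i) $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $r_*:=\inf r_n>0$;

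(iii) $\sup_n\Lambda_n^2\alpha_n<\infty$;

(iv) for every sufficiently large long index $n$ there is $k_n\ge1$ such that $n-k_n,\dots,n-1$ are short and
$$\Lambda_n^2\le1+c\sqrt{k_n}\,e^{\eta k_n\alpha_n/16}, \tag{3.3}$$
$$\sum_{i=n-k_n}^{n-1}|\alpha_{i+1}-\alpha_i|\le\frac{\alpha_n}2,\qquad\Lambda_nv_n\le c, \tag{3.4}$$
where
$$v_n=\sum_{i=n-k_n}^{n-1}\frac{|r_{i+1}-r_i|}{r_{i+1}}+\sum_{i=n-k_n}^{n-2}\Big(L|\lambda_{i+1}-\lambda_i|+\frac{|\varepsilon_{i+1}-\varepsilon_i|}\gamma\Big).$$

The run of short indices in (iv) need not be maximal. If $r_n$ and the short step sizes are constant, then $v_n=0$.

In the convergence proof we take $\eta=1$, after replacing $A$ by $A/\eta$ and $\alpha_n$ by $\eta\alpha_n$. The letter $C$ denotes constants that depend only on $\delta$. The letter $M$ denotes constants that may also depend on the data and on the supremum in (iii). Neither depends on $n$, on $c$, or on the tolerance $\beta$ used below.

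We first collect the residuals of all the factors in one vector. For short $p$, with the notation (3.1), let
$$R_px=\sqrt\kappa\,\Big(x-z,\ z-w,\ h,\ \frac{\nabla f(w)-\nabla f(q)}L,\ \gamma Bu\Big)\in H^5.$$
Clearly $S_pq=q$ and $R_pq=0$.

**Lemma 3.2** *There is $\kappa=\kappa(\delta)>0$ such that, for short $p,p'$ and all $x,x'\in H$,*
$$\|S_px-S_px'\|^2+\|R_px-R_px'\|^2\le\|x-x'\|^2, \tag{3.5}$$
$$\|x-S_px\|\le C\|R_px\|,\qquad\|R_px\|^2\le2\|x-q\|\,\|x-S_px\|, \tag{3.6}$$
$$\|S_px-S_{p'}x\|+\|R_px-R_{p'}x\|\le C\,\omega(p,p')\,\|R_{p'}x\|, \tag{3.7}$$
*where $\omega(p,p')=|r-r'|/r'+L|\lambda-\lambda'|+|\varepsilon-\varepsilon'|/\gamma$. If $p$ is arbitrary, $p'$ is short and $r=r'$, then*
$$\begin{aligned}\|S_px-x\|&\le C\Lambda(p)\|R_{p'}x\|,\\ \|S_px-q\|^2&\le\|x-q\|^2+C(\Lambda(p)^2-1)\|R_{p'}x\|^2.\end{aligned} \tag{3.8}$$

*Proof* Write $l=\lambda L$, $b=\varepsilon/\gamma$ and $\theta=\theta(\lambda)$. Apply (3.1) to $x$ and $x'$ with the same triple. Let bars denote differences of corresponding points, and let $g=(\nabla f(w)-\nabla f(w'))/L$.

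Firm nonexpansiveness of $P_K$ gives $\langle\bar h-lg,\bar w-\bar h\rangle\ge0$. Also $\langle g,\bar w\rangle\ge\|g\|^2$. Expanding $\bar u=\bar w-\theta\bar h$, we obtain
$$\|\bar u\|^2\le\|\bar w\|^2-\theta\big[(2-\theta)\|\bar h\|^2-2l\|\bar h\|\|g\|+2l\|g\|^2\big]. \tag{3.9}$$
The quadratic form in brackets is positive definite when $\theta<2-l/2$. Both rules satisfy this for $0<l<2$, and the form is semidefinite for $l=2$. By compactness, it is uniformly positive definite for $l\in[\delta,2-\delta]$. Next,
$$\|S_px-S_px'\|^2\le\|\bar u\|^2+b(b-2)\|\gamma Bu-\gamma Bu'\|^2. \tag{3.10}$$
Together with firm nonexpansiveness of the resolvents, these inequalities give (3.5).

The first part of (3.6) is the triangle inequality. The second follows from (3.5) with $x'=q$.

For (3.7), let primes now mark the points obtained from the same $x$ with $p'$. Put $\rho=\|R_{p'}x\|$ and $\omega=\omega(p,p')$. Lemma 2.2 gives, in turn,
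$$\|z-z'\|\le\omega\|x-z'\|,\qquad\|w-w'\|\le\|z-z'\|+\omega\|z'-w'\|,$$
$$\|h-h'\|\le2\|w-w'\|+\delta^{-1}\omega\|h'\|.$$
Each of these is at most $C\omega\rho$. Since $\theta\le2$ and $|\theta(\lambda)-\theta(\lambda')|\le\omega$, so is $\|u-u'\|$. The mappings $\nabla f/L$ and $\gamma B$ are nonexpansive, and (3.7) follows.

For (3.8), we have $z=z'$ and $w=w'$. Put $\Lambda_f=\max\{1,l-1\}$ and $\Lambda_B=\max\{1,b-1\}$. By Lemma 2.2,
$$\|h\|\le(2+\lambda/\lambda')\|h'\|\le C\Lambda_f\rho.$$
Therefore $\|u-w\|\le C\Lambda_f\rho$ and $\|\gamma Bu\|\le\|\gamma Bu'\|+\|u-u'\|\le C\Lambda_f\rho$. As $b\le2\Lambda_B$, the first inequality follows.

Now let $g=(\nabla f(w)-\nabla f(q))/L$. We claim that
$$\|u-q\|^2\le\|w-q\|^2+(\Lambda_f^2-1)\|g\|^2.$$
For $l\le2$ this follows from (3.9). For $l>2$, the point $u$ is a convex combination of $w$ and $G_\lambda w$, and
$$\|G_\lambda w-q\|^2\le\|w-q-lg\|^2\le\|w-q\|^2+l(l-2)\|g\|^2.$$
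This proves the claim. Finally, use (3.10) with $x'=q$ and the identity $(\Lambda_f^2-1)+(\Lambda_B^2-1)\Lambda_f^2=\Lambda(p)^2-1$. □

Let $\hat p_n=p_n$ for short $n$, and $\hat p_n=(r_n,\lambda_{n-1},\varepsilon_{n-1})$ for large long $n$. Thus $\hat p_n$ is short. Put
$$a_n=\|x_n-q\|^2,\qquad\rho_n=\|R_{\hat p_n}x_n\|,\qquad E_n=\Lambda_n^2-1+c.$$
Note that $c\Lambda_n^2\le E_n\le\Lambda_n^2$.

**Lemma 3.3** *Assume the conditions of Remark 3.1, and let $\beta\in(0,1)$. For all large $n$,*
$$a_{n+1}\le(1-\alpha_n)a_n+\beta\alpha_n-\tfrac12\rho_n^2\qquad\text{if $n$ is short}, \tag{3.11}$$
$$a_{n+1}\le(1-\alpha_n)a_n+\beta\alpha_n+CE_n\rho_n^2\qquad\text{if $n$ is long}. \tag{3.12}$$

*Proof* Let $\chi(y)=-\frac12\|y-q\|^2-2\langle Aq,y-q\rangle$. Once $4\alpha_n\operatorname{Lip}(A)^2\le1$, expanding the square gives, for all $y\in H$,
$$\|(I-\alpha_nA)y-q\|^2\le(1-\alpha_n)\|y-q\|^2+\alpha_n\chi(y)+2\alpha_n^2\|Aq\|^2. \tag{3.13}$$

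We claim that there is a number $M_\beta$ such that
$$\chi(y)\le\beta/2+M_\beta\big(\|R_px\|^2+\|y-x\|^2\big) \tag{3.14}$$
for all $x,y\in H$ and all short $p$ with $r\ge r_*$. Otherwise there are $x^j,y^j,p^j$ that violate (3.14) with $M_\beta=j$. The function $\chi$ is bounded above and is negative outside a bounded set. Hence $\{y^j\}$ is bounded, $R_{p^j}x^j\to0$ and $y^j-x^j\to0$.

Along a subsequence, $x^j$, $y^j$ and the associated points $z^j,w^j,u^j$ have a common weak limit $y^*$. We have $Bu^j\to0$ and, by Lemma 2.2,
$$x^j-F_{r_*}x^j\to0,\qquad z^j-J_{r_*}z^j\to0,\qquad w^j-G_{\delta/L}w^j\to0.$$
Lemma 2.3, applied to these three mappings and to $I-\gamma B$, gives $y^*\in\Omega$. Then $\limsup\chi(y^j)\le-2\langle Aq,y^*-q\rangle\le0$, a contradiction.

Take $x=x_n$ and $y=S_{p_n}x_n$ in (3.13) and (3.14). For short $n$ we have $\|y-q\|^2\le a_n-\rho_n^2$ and $\|y-x\|\le C\rho_n$. Since $\alpha_nM_\beta\to0$, this gives (3.11). For long $n$ use (3.8), and note that $C\alpha_nM_\beta\Lambda_n^2\le c\Lambda_n^2\le E_n$ eventually. □

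We must show that the gains in (3.11) pay for the loss in (3.12). Fix $\beta\in(0,1)$. For a large long index $n$, abbreviate
$$k=k_n,\quad m=n-k,\quad\alpha=\alpha_n,\quad\sigma=k\alpha,\quad v=v_n,\quad D=\sum_{i=m}^{n-1}\rho_i^2,\quad N=1+\sqrt{a_m}.$$
The index $m$ exceeds the preceding long index, so $m\to\infty$ with $n$. By (3.4) and (3.11),
$$\alpha/2\le\alpha_i\le3\alpha/2,\qquad a_i\le\max\{a_m,\beta\}\qquad(m\le i\le n). \tag{3.15}$$

**Lemma 3.4** *If $c$ is small enough in terms of $\delta$, then for all large long $n$,*
$$\rho_n^2\le C(k^{-1/2}+v^2)D+M\big(N\alpha\sqrt D+N^2\alpha^2\big), \tag{3.16}$$
$$\rho_n^2\le\sqrt{a_n}\,\Big(Ce^{-\sigma/8}\sqrt{D/k}+Cv^2\sqrt{a_m+\beta}+MN\alpha\Big). \tag{3.17}$$

*Proof* For $m\le i\le n$ put
$$y_i=S_{\hat p_i}x_i,\qquad\Delta_i=\|(I-\alpha_iA)y_i-x_i\|.$$
Thus $\Delta_i=\|x_{i+1}-x_i\|$ when $i<n$. By (3.15), $\|Ay_i\|\le MN$, so
$$\big|\Delta_i-\|x_i-y_i\|\big|\le MN\alpha. \tag{3.18}$$
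For $m\le i<n$ put
$$s_i=\|R_{\hat p_i}x_{i+1}-R_{\hat p_i}x_i\|,\qquad\omega_i=\omega(\hat p_i,\hat p_{i+1}).$$
Then $\sum\omega_i=v\le c$. By (3.5) and (3.7),
$$\|y_{i+1}-y_i\|\le\sqrt{\Delta_i^2-s_i^2}+C\omega_i\rho_{i+1}.$$
For large $n$, the Lipschitz constant of $I-\alpha_iA$ is at most $\sqrt{1-\alpha_i}\le e^{-\alpha/4}$. Since $x_{i+1}=(I-\alpha_iA)y_i$, it follows that
$$\Delta_{i+1}\le e^{-\alpha/4}\sqrt{\Delta_i^2-s_i^2}+C\omega_i\rho_{i+1}+MN|\alpha_{i+1}-\alpha_i|. \tag{3.19}$$
Among the first $\lceil k/2\rceil$ indices of the run, choose $j$ with $\rho_j^2\le2D/k$. Then $n-j\ge k/2$, and (3.6) and (3.18) give
$$\Delta_j\le C\sqrt{D/k}+MN\alpha. \tag{3.20}$$

*Proof of (3.16).* We use a discrete version of the classical Agmon inequality, which bounds a function pointwise by its $L^2$ norm and that of its derivative. Let
$$P=\max_{j\le i\le n}\rho_i,\qquad\Gamma=\Big(\sum_{i=j}^{n-1}s_i^2\Big)^{1/2}.$$
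By the triangle inequality in $\mathbb R^2$, the quantity $(\Delta_i^2+s_j^2+\dots+s_{i-1}^2)^{1/2}$ increases from $i$ to $i+1$ by at most the last two terms of (3.19). Summing, and using (3.4) and (3.20), we get
$$\Gamma\le C\sqrt{D/k}+CvP+MN\alpha.$$
Put $\tilde\rho_i=\|R_{\hat p_i}x_{i+1}\|$, so that $\tilde\rho_i\le\rho_i+s_i$. By (3.7), for $j\le i<n$,
$$\rho_{i+1}^2\le\tilde\rho_i^2+2\rho_{i+1}(\rho_{i+1}-\tilde\rho_i)\le(\rho_i+s_i)^2+C\omega_iP^2.$$
Summation and the Cauchy–Schwarz inequality give
$$P^2\le2D/k+2\sqrt D\,\Gamma+\Gamma^2+CvP^2.$$
Inserting the bound for $\Gamma$,
$$P^2\le Ck^{-1/2}D+Cv\sqrt D\,P+C(v+v^2)P^2+M\big(N\alpha\sqrt D+N^2\alpha^2\big).$$
The second term is at most $P^2/4+Cv^2D$. The third is at most $P^2/4$ when $c$ is small. This proves (3.16).

*Proof of (3.17).* Let $\mu_i=e^{-(n-i)\alpha/4}\le1$ and $Y=\max_{j\le i\le n}\mu_i\|x_i-y_i\|$. By (3.6) and (3.15),
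$$(\mu_i\rho_i)^2\le2\sqrt{a_m+\beta}\,Y.$$
Multiply (3.19) by $\mu_{i+1}$, drop $s_i$, and sum from $j$. With (3.18), this gives
$$Y\le\mu_j\Delta_j+Cv(a_m+\beta)^{1/4}\sqrt Y+MN\alpha.$$
Hence $Y\le2\mu_j\Delta_j+Cv^2\sqrt{a_m+\beta}+MN\alpha$. Now use $\mu_j\le e^{-\sigma/8}$, (3.20), and the inequality $\rho_n^2\le2\sqrt{a_n}\,Y$ from (3.6). □

**Lemma 3.5** *If $c$ is small enough in terms of $\delta$, then for all large long $n$,*
$$a_{n+1}\le(1-t/8)a_m+Mt\sqrt\beta,\qquad t=\min\{1,\sigma\}.$$

*Proof* By (3.3) and (3.4),
$$E_n\le2c\sqrt k\,e^{\sigma/16},\qquad E_nv^2\le c. \tag{3.21}$$

*Case 1: $\sigma\le1$.* Let $\pi=\prod_{i=m}^n(1-\alpha_i)$. We have $\sigma/2\le\sum_{i=m}^n\alpha_i\le3\sigma$, and we may assume $\alpha_i\le1/2$. Therefore
$$e^{-6}\le\pi\le1-\sigma/4,\qquad1-\pi\le3\sigma.$$
Iterating (3.11) and then applying (3.12), we find
$$a_{n+1}\le(1-\sigma/4)a_m+3\sigma\beta-\tfrac12e^{-6}D+CE_n\rho_n^2.$$
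By (3.16), (3.21) and Young's inequality, the last term is at most
$$CcD+MN^2k\alpha^2\le CcD+2M\sigma\alpha(1+a_m).$$
Choose $c$ with $Cc\le e^{-6}/2$. For large $n$ we have $2M\alpha\le\min\{1/8,\beta\}$, and so
$$a_{n+1}\le(1-\sigma/8)a_m+4\sigma\beta.$$

*Case 2: $\sigma>1$.* From (3.11) and (3.15),
$$a_n\le e^{-\sigma/2}a_m+\beta,\qquad D\le2a_m+3\sigma\beta\le3\sigma(a_m+\beta).$$
Since $\sqrt\sigma\,e^{-\sigma/16}$ is bounded, (3.17) and (3.21) yield
$$E_n\rho_n^2\le Cc(a_m+\beta)+MNE_n\alpha\sqrt{a_n}.$$
Condition (iii) gives $E_n\alpha\le M$. Also, by (3.21),
$$E_n\alpha e^{-\sigma/4}\le2\sqrt{\alpha\sigma}\,e^{-3\sigma/16}\le C\sqrt\alpha.$$
Thus $E_n\alpha\sqrt{a_n}\le C\sqrt{\alpha a_m}+M\sqrt\beta$, and (3.12) becomes
$$a_{n+1}\le(e^{-1/2}+Cc)a_m+C\beta+M(1+\sqrt{a_m})\big(\sqrt{\alpha a_m}+\sqrt\beta\big).$$
Choose $c$ with $e^{-1/2}+Cc\le3/4$. By Young's inequality, the last two terms total at most $a_m/8+M\sqrt\beta$ for large $n$. □

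**Theorem 3.6** *For every $\delta\in(0,1]$ there is $c=c(\delta)>0$ with the following property. Under the conditions of Remark 3.1, for either rule $\theta$ and every $x_1\in H$, the sequence (3.2) converges strongly to the unique solution $q$ of (1.1).*

*Proof* Take $c$ as in Lemmas 3.4 and 3.5, and fix $\beta\in(0,1)$. Partition a tail of $\mathbb N$ into the blocks $\{n-k_n,\dots,n\}$, where $n$ is long, and the remaining singletons, which are short. Let $m_1<m_2<\cdots$ be the first indices of these blocks.

Put $t_j=\min\{1,k_n\alpha_n\}$ for a block of the first kind, and $t_j=\alpha_{m_j}$ for a singleton. By Lemma 3.5 and (3.11),
$$a_{m_{j+1}}\le(1-t_j/8)a_{m_j}+Mt_j\sqrt\beta$$
for all large $j$. Each $t_j$ either equals $1$ or is at least one third of the sum of the $\alpha_i$ over its block. Hence $\sum t_j=\infty$, and Lemma 2.4 gives $\limsup a_{m_j}\le8M\sqrt\beta$.

By (3.15), $\limsup a_n\le\max\{8M\sqrt\beta,\beta\}$. Let $\beta\to0$. □

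To test the conditions, we consider *model schedules*. Let $\{\alpha_n\}\subset(0,1)$ satisfy (i), and let $r_n=1$. Take $0=n_0<n_1<\cdots$ with gaps $d_j=n_j-n_{j-1}\ge2$. Let $\ell_{n_j}=1+\Lambda_{n_j}\ge2$ for $j\ge1$, and $\ell_n=1$ at all other indices. We allow two choices:

- $\varepsilon_n=\gamma\ell_n$ and $\lambda_n=1/L$, with either rule $\theta$;
- $\lambda_n=\ell_n/L$ and $\varepsilon_n=\gamma$, with $\theta=1$.

**Theorem 3.7** *Fix a model schedule.*

(a) *There are data in $\ell^2$ with $A=I$ and $q=0$, and a starting point, such that for every $j\ge1$,*
$$\|x_{n_j+1}\|\ge\prod_{n=1}^{n_j}(1-\alpha_n)\prod_{i=1}^j\frac{\Lambda_{n_i}}{30\,d_i^{1/4}}.$$

(b) *Suppose that each large long index $n$ follows $k_n$ short indices satisfying the first inequality in (3.4), and that $k_n\alpha_n\to\infty$. If (iii) fails, then (3.2) is unbounded for some data in $\ell^2$ and $x_1=0$.*

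*Proof* In both parts $K=H$, $L=\gamma=1$, and $Q$ is an orthogonal projection specified below. For the first choice of schedule take $B=Q$ and $f=0$. For the second take $B=0$ and $f=\frac12\|Q\cdot\|^2$. In either case,
$$S_{p_n}=(I-\ell_nQ)J_1F_1.$$
Every linear firmly nonexpansive operator with a bounded inverse can serve as $J_1$. Indeed, it is the resolvent of the continuous pseudocontraction $T=2I-J_1^{-1}$.

(a) Let $H$ have an orthonormal basis $\{e_{j,i}:j\ge1,\ i\ge0\}$. We call the coordinates with a fixed $j$ the $j$th *row*. Let $Q$ project onto the closed span of the vectors $e_{j,0}$. Define
$$Ve_{j,0}=0,\qquad Ve_{j,i}=e_{j,i-1}\quad(i\ge1),\qquad J_1=\tfrac13(2I+V).$$
The operator $J_1$ is invertible. It is firmly nonexpansive because $\|2J_1-I\|\le1$.

Let $X_j$ be a binomial random variable with parameters $d_j-1$ and $1/3$, and put
$$\phi_j=\sum_{i=1}^{d_j}\Pr(X_j=i-1)\,e_{j,i},\qquad\psi_j=\phi_j/\|\phi_j\|.$$
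By Chebyshev's inequality, the integers within $\sqrt{d_j}$ of the mean of $X_j$ carry probability at least $7/9$. There are at most $3\sqrt{d_j}$ of them. The Cauchy–Schwarz inequality therefore gives
$$\|\phi_j\|\ge\tfrac25\,d_j^{-1/4}. \tag{3.22}$$

The vectors $\nu_j=e_{j,0}+\psi_{j+1}$ are mutually orthogonal, with $\|\nu_j\|^2=2$. Let
$$Z=\{x:\langle x,\nu_j\rangle\ge0\ \ \forall j\},\qquad F(x,y)=\langle x-P_Zx,y-x\rangle.$$
This bifunction satisfies (A1)–(A4), and
$$F_1x=\tfrac12(x+P_Zx)=x+\tfrac14\sum_j\max\{0,-\langle x,\nu_j\rangle\}\,\nu_j. \tag{3.23}$$
Thus $F_1$ is positively homogeneous, decreases no coordinate, and fixes every vector with nonnegative coordinates. Since $0\in\Omega$ and $A=I$, we have $q=0$.

Take $x_1=\psi_1$ and put $\zeta_n=F_1x_n/\prod_{i<n}(1-\alpha_i)$. Then
$$\zeta_1=\psi_1,\qquad\zeta_{n+1}=F_1(I-\ell_nQ)J_1\zeta_n.$$
All coordinates with $i\ge1$ remain nonnegative. At a short step, $I-Q$ removes the other coordinates, so $F_1$ has no effect.

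We show by induction that row $j$ of $\zeta_{n_{j-1}+1}$ equals $\tau_j\psi_j$ for some $\tau_j>0$, and that all later rows vanish. This holds for $j=1$ with $\tau_1=1$. Assume it for $j$. After the next $d_j-1$ short steps, coordinate $(j,0)$ is zero and coordinate $(j,1)$ is
$$\tau_j\sum_i\Pr(X_j=i-1)\langle\psi_j,e_{j,i}\rangle=\tau_j\|\phi_j\|.$$
At the long step, $(I-\ell_{n_j}Q)J_1$ makes coordinate $(j,0)$ equal to $-\Lambda_{n_j}\tau_j\|\phi_j\|/3$ and leaves the later rows zero. By (3.23), row $j+1$ of $\zeta_{n_j+1}$ is $\tau_{j+1}\psi_{j+1}$, where
$$\tau_{j+1}=\frac{\Lambda_{n_j}\|\phi_j\|}{12}\,\tau_j\ge\frac{\Lambda_{n_j}}{30\,d_j^{1/4}}\,\tau_j$$
by (3.22). The rows after it vanish, which completes the induction. The assertion follows from $\|x_n\|\ge\|F_1x_n\|$.

(b) Let $H$ be the Hilbert sum of a sequence of planes, let $Q$ project onto their second coordinates, and let $F=0$. Choose $\vartheta_j\in(0,\pi/4]$ with $\sin^2\vartheta_j=\min\{\alpha_j,1/2\}$. On plane $j$, let $J_1$ be $\cos\vartheta_j$ times the rotation through $\vartheta_j$. Then $J_1^{-1}-I$ is bounded and skew-adjoint, so $J_1$ is admissible.

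For $b\in\ker Q$ take $Ax=x-b$ and $x_1=0$. Each $x_n$ is a bounded linear function of $b$. Suppose that $\{x_n\}$ is bounded for every $b$. By the uniform boundedness principle, there is $M'$ such that $\|x_n\|\le M'\|b\|$ for all $n$ and $b$.

Fix a large long index $n$, and let $b$ be the first basis vector of plane $n$. For $n-k_n<i\le n$ we have $x_i=\xi_ib$, where
$$\xi_{i+1}=(1-\alpha_i)(1-\alpha_n)\xi_i+\alpha_i\qquad(n-k_n<i<n).$$
Since $\alpha_n\le2\alpha_i$, this gives
$$\tfrac13-\xi_{i+1}\le(1-\alpha_i)(1-\alpha_n)\big(\tfrac13-\xi_i\big).$$
Hence $\xi_n\ge\frac13-(M'+1)e^{-(k_n-1)\alpha_n}\ge\frac14$ for large $n$. Consequently,
$$M'\ge\|Qx_{n+1}\|\ge\tfrac14(1-\alpha_n)^{3/2}\Lambda_n\sqrt{\alpha_n}.$$
This contradicts the failure of (iii). □

**Corollary 3.8** *Consider a model schedule, and let $c=c(1)$.*

(a) *Let $d_j=d$, $\Lambda_{n_j}=\Lambda$ and $\alpha_{n+1}/\alpha_n\to1$. If $\Lambda^2\le1+c\sqrt{d-1}$, then (3.2) converges strongly to $q$ for all data and starting points. If $\Lambda>30d^{1/4}$, it can be unbounded.*

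(b) *Let $\alpha_n=(n+1)^{-a}$, $d_j\asymp n_j^{\,b}$ and $\Lambda_{n_j}=n_j^{\,s}$, where $0<a\le1$, $0<b<1$ and $s>0$. Then the following holds.*

| | Always converges strongly to $q$ | Can be unbounded |
|---|---|---|
| $b\le a$ | $s<b/4$ | $s>b/4$ |
| $b>a$ | $s\le a/2$ | $s>a/2$ |

*Proof* For (a), apply Theorem 3.6 with $k_n=d-1$, and Theorem 3.7(a). In the latter, the product of the factors $1-\alpha_n$ over one period tends to $1$.

For (b), take $k_{n_j}=\min\{d_j-1,\lfloor n_j/3\rfloor\}$. Then (3.4) holds and $k_n\asymp n^b$.

Let $b\le a$. If $s<b/4$, then $\Lambda_n^2=o(\sqrt{k_n})$ and (iii) holds, so Theorem 3.6 applies. If $s>b/4$, Theorem 3.7(a) gives an unbounded sequence, because the sums of $\alpha_n$ over the gaps are bounded.

Let $b>a$. Then $k_n\alpha_n\asymp n^{b-a}$, so (3.3) holds eventually for every $s$ and $\eta$. Condition (iii) means $s\le a/2$. Apply Theorems 3.6 and 3.7(b). □

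**Remark 3.9** An admissible choice with unbounded steps is
$$\alpha_n=\frac1{n+1},\quad r_n=1,\quad\varepsilon_n=\gamma,\quad\lambda_n=\begin{cases}(2+n^{1/9})/L&\text{if $n$ is a perfect square},\\ 1/L&\text{otherwise}.\end{cases}$$
Corollary 3.8(a) with $d=2$ shows that every second step may exceed the bound (1.3) by a small fixed amount.

**Remark 3.10** Under the hypotheses of Theorem OOA, the sequence $\{\lambda_n\}$ converges. If its limit is below $2/L$, all indices are short for a suitable $\delta$, and Theorem 3.6 applies.

The case $\lambda_n\to2/L$ follows from the same estimates. By [1, Lemmas 3.2 and 3.3], $\{x_n\}$ is bounded and $x_n-S_{p_n}x_n\to0$. Lemma 2.1, (3.9) and (3.10) show that the displacements due to $F_{r_n}$, $J_{r_n}$ and $I-\varepsilon B$ tend to zero. By the triangle inequality, so does the displacement due to $T_n$. The demiclosedness argument in Lemma 3.3 gives $\limsup\chi(S_{p_n}x_n)\le0$. Then (3.13) and Lemma 2.4 give $x_n\to q$.

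The margin $\delta$ cannot be dropped once long steps are present. Take $H=K=\mathbb R$, $f(x)=x^2/2$, $F=0$, $B=0$ and $T=A=I$. Let $\lambda_n=2-2^{-n}$, except that every $d$th step equals a fixed number larger than $2$. For $x_1\ne0$, the iterates are unbounded for every $d$ and every null sequence $\{\alpha_n\}\subset(0,1)$.

**Remark 3.11** These results concern which steps preserve convergence, and we do not claim that long steps accelerate (3.2). The best constants in (3.3), and the optimality of the variation conditions (3.4), are not determined here.
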